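\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate,proof}

\newcommand{\dia}{\diamondsuit}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\fam}{\mathcal{P}}
\newcommand{\Kmodel}{\mathcal{M}}
\newcommand{\TAB}{\mathbf{TAB}_{\cls}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}
\title{Complete and Terminating Tableau Calculi for All Minor-Closed Classes of Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tableau Calculi for Minor-Closed Classes}
\institute{}
\maketitle

\begin{abstract}
Nishimura and Takagi gave a complete and terminating tableau calculus for the hybrid logic of all undirected graphs. We construct such a calculus for every minor-closed class of undirected graphs, and we also allow the global modality. Examples are the planar graphs, the graphs on a fixed surface, and the graphs without a $K_t$ minor. Frames may be infinite: an infinite graph belongs to a class when all its finite subgraphs do. The finite model property can fail, and unravelling can lead out of the class. We prove instead that a formula satisfiable in the class has a model of bounded treewidth in the same class. It follows that validity is decidable, even when the excluded minors are part of the input. Closure under minors cannot be weakened to closure under subgraphs.

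\keywords{Hybrid logic \and Tableau calculus \and Termination \and Graph minor \and Planar graph \and Treewidth}
\end{abstract}

\section{Introduction}

\subsection*{Background}

Hybrid logic adds to modal logic a sort of atoms, the nominals, each of which names one world. A Kripke frame with an irreflexive and symmetric relation is an undirected graph, so hybrid logic can speak about graphs with named vertices. Nishimura and Takagi \cite{NT} gave a complete and terminating tableau calculus for the class of all such frames. They merge worlds that carry the same formulas, and then remove the resulting loops by the bulldozing method of Segerberg \cite{Seg}.

\subsection*{Motivation}

Graph theory often concerns a restricted class of graphs, and many central classes are closed under minors. Nominals can describe any finite graph as a subgraph, so different minor-closed classes have different hybrid logics. Among the tasks proposed in \cite{NT} are calculi for other widely studied structures and the addition of the global modality $\E$. We carry out both for all minor-closed classes at once.

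The usual constructions do not survive this restriction. Already for planar graphs, giving every diamond a fresh witness is unsound (Example~\ref{ex:fresh}), and so is merging worlds with the same formulas (Example~\ref{ex:inf}).

\subsection*{Results}

Let $\cls$ be a minor-closed class, where an infinite graph belongs to $\cls$ if all its finite subgraphs do. We define a calculus $\TAB$ for hybrid logic with $@$ and $\E$ and prove the following.
\begin{itemize}
\item $\TAB$ terminates (Theorem~\ref{thm:term}), and it is sound and complete for $\cls$ (Theorem~\ref{thm:comp}).
\item A formula satisfiable in $\cls$ has a model in $\cls$ whose treewidth is bounded in terms of $\cls$ and the size of the formula (Theorem~\ref{thm:tw}).
\item One algorithm decides validity, given the formula and the list of excluded minors (Corollary~\ref{cor:dec}).
\item Validity is undecidable for some class defined by finitely many forbidden subgraphs (Proposition~\ref{prop:sub}).
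\end{itemize}
The case of all graphs and formulas without $\E$ is the one treated in \cite{NT}. The main new step is the pruning lemma (Lemma~\ref{lem:prune}), which replaces part of a graph of large treewidth by trees without creating an excluded minor. We make no claim about validity on the finite members of $\cls$ alone, and we obtain no useful complexity bound.

\subsection*{Related Work}

Loop checks for hybrid tableaux are developed in \cite{BB07,BB09,KS}, and Nishimura \cite{Nis} treats ordered frames. The calculus for the description logic $\mathcal{SROIQ}$ \cite{HKS} covers nominals together with symmetric and irreflexive roles. None of these works imposes excluded minors. As reported in \cite{NT}, Takeuti and Sano \cite{TS} express planarity with additional modalities and prove decidability for the class of all undirected graphs.

One part of our decidability result can be assembled from known theorems. Suppose that $\E$ is absent and that $\cls$ excludes an apex graph, that is, a graph which becomes planar on deleting one vertex. Then only vertices at bounded distance from the named vertices and the point of evaluation matter. They induce a graph of bounded treewidth \cite{Epp}, and Courcelle's results \cite{Cou} apply. This argument fails in the presence of $\E$, and it fails for $K_6$-minor-free graphs even without $\E$. We know of no earlier decision procedure covering all minor-closed classes.

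We borrow several techniques. Witness rules that branch over old and new individuals are used in \cite{BT}. Folios are due to Robertson and Seymour \cite{RS13}. Lemma~\ref{lem:clump} is a division argument of the kind used in bidimensionality theory \cite{FLRS}. Lemma~\ref{lem:grow} adapts Diestel's proof of the path-width theorem \cite{Die95}; related results on rooted forests appear in \cite{HLMR,CJR}.

\subsection*{Organization of the Paper}

Section~\ref{sec:pre} fixes the semantics and the graph theory that we use. Section~\ref{sec:calc} defines the calculus, and Section~\ref{sec:prune} proves the pruning lemma. Termination and completeness follow in Sections~\ref{sec:term} and~\ref{sec:comp}. Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{Kripke Semantics of Hybrid Logic}

\begin{definition}[language]
Formulas are built from propositional variables $p$ and nominals $a$ by
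\[
\varphi ::= p \mid a \mid \neg\varphi \mid \varphi\land\varphi \mid \dia\varphi \mid \E\varphi .
\]
Inside a formula, $@_a\varphi$ abbreviates $\E(a\land\varphi)$.
\end{definition}

A \emph{graph} is undirected, has no loops or parallel edges, and may be infinite. Thus non-empty graphs are the orthoframes of \cite{NT}.

\begin{definition}
A \emph{model} $\Kmodel$ on a non-empty graph $G$ assigns a set of vertices to each propositional variable and a single vertex to each nominal. Atoms and Boolean connectives are interpreted as usual, and
\begin{align*}
\Kmodel,v\models\dia\psi &\iff \Kmodel,u\models\psi \text{ for some neighbour $u$ of $v$},\\
\Kmodel,v\models\E\psi &\iff \Kmodel,u\models\psi \text{ for some vertex $u$}.
\end{align*}
A formula is \emph{satisfiable} in a class of graphs if it holds at some vertex of some model on a member of the class. It is \emph{valid} if its negation is not satisfiable.
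\end{definition}

The \emph{normal form} of a formula is its conjunction with $\E a$ for all its nominals $a$; it is equivalent to the original. From now on $\varphi$ is a normal form, $\Sigma$ is the set of its subformulas and their negations, and $n=|\Sigma|$. A \emph{decorated graph} $(G,T)$ assigns a set $T(v)\subseteq\Sigma$ to each vertex. We say that $v$ \emph{carries} the members of $T(v)$.

\begin{definition}
A \emph{Hintikka graph} is a decorated graph satisfying the following.
\begin{description}
\item[(H0)] Some vertex carries $\varphi$.
\item[(H1)] No vertex carries both $\psi$ and $\neg\psi$, and no two vertices carry the same nominal.
\item[(H2)] A vertex carrying $\neg\neg\psi$ carries $\psi$. One carrying $\psi\land\chi$ carries $\psi$ and $\chi$. One carrying $\neg(\psi\land\chi)$ carries $\neg\psi$ or $\neg\chi$.
\item[(H3)] If $v$ carries $\neg\dia\psi$, all its neighbours carry $\neg\psi$. If $v$ carries $\neg\E\psi$, all vertices carry $\neg\psi$.
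\item[(H4)] If some vertex carries $\E\psi$, some vertex carries $\psi$.
\item[(H5)] If $v$ carries $\dia\psi$, some neighbour of $v$, called a \emph{witness}, carries $\psi$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:hin}
The formula $\varphi$ is satisfiable on $G$ if and only if $(G,T)$ is a Hintikka graph for some $T$.
\end{lemma}
\begin{proof}
Given a model, let $T(v)$ consist of the members of $\Sigma$ true at $v$. Conversely, make each atom of $\varphi$ true exactly where it is carried. Each nominal $a$ of $\varphi$ is carried exactly once, by (H1) and the conjunct $\E a$. An induction on subformulas shows that $\psi$ is true wherever $\psi$ is carried and false wherever $\neg\psi$ is carried. \qed
\end{proof}

Suppose that (H0)--(H4) hold. An \emph{anchor set} is a set of at most $n$ vertices that contains a vertex carrying $\varphi$ and, for each $\E\psi$ carried anywhere, a vertex carrying $\psi$. An anchor set exists, and it contains every vertex that carries a nominal. Every decorated subgraph containing it again satisfies (H0)--(H4).

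\subsection{Graph Minors}

A \emph{minor model} of $H$ in $G$ is a family of disjoint non-empty connected \emph{branch sets} $B_x\subseteq V(G)$, $x\in V(H)$, with an edge between $B_x$ and $B_y$ for every edge $xy$ of $H$. If one exists, $H$ is a \emph{minor} of $G$.

Throughout, $\cls$ is a minor-closed class of finite graphs that contains the one-vertex graph. We extend it by all infinite graphs whose finite subgraphs belong to it. By the graph minor theorem \cite{RS20}, $\cls$ is defined by a finite list of \emph{excluded minors}. Let $h$ bound their numbers of vertices. We call $\cls$ \emph{proper} if the list is non-empty; its members then have no $K_h$ minor.

For $Y\subseteq V(G)$, the \emph{boundary} $\partial Y$ is the set of vertices outside $Y$ with a neighbour in $Y$. Two sets \emph{touch} if they intersect or are joined by an edge. We write $\tw(Y)$ for the treewidth of $G[Y]$. For an infinite graph, treewidth here means the supremum over its finite subgraphs.

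We use Menger's theorem, the elementary properties of treewidth \cite{Die}, and the following facts about finite graphs.
\begin{description}
\item[(F1)] For every $X\subseteq V(G)$ there is a partition $(V_1,S,V_2)$ of $V(G)$, with parts possibly empty, such that $|S|\le\tw(G)+1$, the sets $V_1,V_2$ do not touch, and $|X\cap V_j|\le\frac23|X|$ for $j=1,2$. This is the standard separator property of treewidth.
\item[(F2)] For every $h$ there is an integer $d\ge1$ such that each $K_h$-minor-free graph $G$ has at most $d|V(G)|$ edges \cite{Mad}.
\item[(F3)] For every $h$ there is an integer $\lambda\ge1$ such that each $K_h$-minor-free graph of treewidth at least $\lambda g$ has the $g\times g$ grid as a minor \cite{DH}.
\end{description}

Let $J$ be a graph with distinct \emph{roots} $x_1,\dots,x_k$. Its \emph{folio} consists of the graphs with roots $y_1,\dots,y_k$ and at most $h$ further vertices that have a minor model in $J$ with $x_l\in B_{y_l}$ for all $l$. Up to isomorphism, there are finitely many folios for each $k$.

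For a vertex set $P$ with finite boundary, let $J_P$ be the graph on $P\cup\partial P$ formed by the edges that meet $P$, with $\partial P$ as its roots. To \emph{replace} $P$ by a rooted graph $J$ is to delete $P$ and glue in a fresh copy of $J$, identifying corresponding roots.

\begin{lemma}\label{lem:folio}
If $G\in\cls$ is finite and $J$ is a finite rooted graph with the same folio as $J_P$, then replacing $P$ by $J$ gives a member of $\cls$.
\end{lemma}
\begin{proof}
Suppose that the result contains a minor model of an excluded minor $H$. Intersect its branch sets with $J$. Each component of such an intersection contains a root or is a whole branch set. Split the components with roots into connected parts with one root each, and add the unused roots as singletons. Contracting all these sets gives a member of the folio of $J$. Substituting its minor model in $J_P$ gives a minor model of $H$ in $G$, a contradiction. \qed
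\end{proof}

\section{Tableau Calculus for a Minor-Closed Class}

\subsection{Constructing the Tableau Calculus}\label{sec:calc}

Two examples over planar graphs explain the shape of the calculus.

\begin{example}\label{ex:fresh}
Let $\psi=\dia a\land\dia b\land\dia c$. The formula
\[
@_a(\dia\psi\land\neg b\land\neg c)\land @_b(\dia\psi\land\neg c)\land @_c\dia\psi
\]
holds on the star with leaves $a,b,c$. Three distinct witnesses for $\dia\psi$ would produce $K_{3,3}$. So witnesses must sometimes be shared.
\end{example}

\begin{example}\label{ex:inf}
The formula $\neg\E\neg\bigwedge_{k=1}^6\dia(p_k\land\bigwedge_{l\ne k}\neg p_l)$ forces minimum degree at least six, so it has no finite planar model. It holds on the infinite $6$-regular tree with a suitable colouring. Merging vertices of equal colour produces $K_6$ with loops. So an open branch must be able to represent an infinite model.
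\end{example}

\emph{Labels} $i,j,\dots$ are nominals that do not occur in $\varphi$. Distinct labels will denote distinct vertices. A branch $\Theta$ contains formulas $@_i\psi$ with $\psi\in\Sigma$ and \emph{accessibility formulas} $@_i\dia j$. It determines a decorated graph $(G^\Theta,T^\Theta)$. The vertices are its labels, the edges are given by its accessibility formulas, and $T^\Theta(i)=\{\psi\in\Sigma\mid @_i\psi\in\Theta\}$. The rules are shown in Figure~\ref{fig:rules}.

\begin{figure}[t]
\begin{gather*}
\infer[{[\neg\neg]}]{@_i\psi}{@_i\neg\neg\psi}\qquad
\infer[{[\land]}]{@_i\psi,\ @_i\chi}{@_i(\psi\land\chi)}\qquad
\infer[{[\neg\land]}]{@_i\neg\psi\mid @_i\neg\chi}{@_i\neg(\psi\land\chi)}\\[1ex]
\infer[{[\mathit{Sym}]}]{@_j\dia i}{@_i\dia j}\qquad
\infer[{[\neg\dia]}]{@_j\neg\psi}{@_i\neg\dia\psi & @_i\dia j}\qquad
\infer[{[\neg\E]}]{@_j\neg\psi}{@_i\neg\E\psi}\\[1ex]
\infer[{[\dia]}]{@_i\dia j_1,\ @_{j_1}\psi\mid\cdots\mid @_i\dia j_k,\ @_{j_k}\psi}{@_i\dia\psi}\qquad
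\infer[{[\E]}]{@_{j_1}\psi\mid\cdots\mid @_{j_k}\psi}{@_i\E\psi}
\end{gather*}
Here $\psi,\chi\in\Sigma$. In $[\neg\E]$, $j$ is a label on the branch. In $[\E]$, the list $j_1,\dots,j_k$ consists of all labels on the branch and one new label. In $[\dia]$, it is the same list without $i$.
\caption{The rules of $\TAB$}\label{fig:rules}
\end{figure}

\begin{definition}
A branch $\Theta$ is \emph{closed} if $(G^\Theta,T^\Theta)$ violates (H1) or $G^\Theta$ has an excluded minor of $\cls$. Otherwise it is \emph{open}.
\end{definition}

The loop check of \cite{NT} compares single labels. Ours compares sets of labels, and it takes their folios into account.

\begin{definition}[blocking]\label{def:block}
A finite open branch $\Theta$ is \emph{blocked} if there are pairwise non-touching sets of labels $P_1,\dots,P_m$ ($m\ge0$), sets of labels $Q_1,\dots,Q_m$, and bijections $f_s\colon\partial P_s\to\partial Q_s$ with the following properties. Here $O$ is the set of labels outside $P_1\cup\dots\cup P_m$.
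\begin{description}
\item[(B1)] The decorated graph induced on $O$ satisfies (H0)--(H4), and each label in $O$ has in $G^\Theta$ the witnesses required by (H5).
\item[(B2)] $\partial Q_s\subseteq O$, each $P_t$ is included in $Q_s$ or disjoint from it, and no label in $Q_s$ carries a nominal.
\item[(B3)] $f_s$ preserves $T^\Theta$, and $J_{P_s}$ and $J_{Q_s}$ have the same folio when their roots are matched by $f_s$.
\item[(B4)] For $x\in\partial P_s$, each formula carried by a neighbour of $x$ in $P_s$ is carried by a neighbour of $f_s(x)$ in $Q_s\cap O$.
\end{description}
\end{definition}

Both closure and blocking can be tested by a finite search.

\begin{definition}\label{def:tab}
A \emph{tableau for $\varphi$} in $\TAB$ starts with $@_{i_0}\varphi$ and is built in rounds. In each round, every open branch is extended by one of the oldest rule instances not yet used on it. An instance consists of a rule and its premises, together with $j$ in the case of $[\neg\E]$. The construction stops as soon as some branch is blocked or all branches are closed. In the latter case the tableau is \emph{closed}. A formula is \emph{provable} if the normal form of its negation has a closed tableau.
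\end{definition}

An open branch with no unused instance is a Hintikka graph, so it is blocked with $m=0$. On an infinite branch every instance is eventually used. Hence an infinite branch determines a Hintikka graph in $\cls$.

\subsection{Pruning Graphs of Large Treewidth}\label{sec:prune}

In this subsection $\cls$ is proper and $G$ is a finite member of $\cls$. We look for a part of $G$ that can be exchanged for arbitrary trees. These trees will be joined to a small set $A$ that shields them from the anchors.

For an integer $\rho\ge1$ and $Y\subseteq V(G)$, put
\[
\mu_\rho(Y)=\min\{|X|\mid X\subseteq Y,\ \tw(Y\setminus X)<\rho\}.
\]
This quantity is monotone in $Y$, is additive on non-touching sets, and drops by at most one when a vertex is removed. With $\gamma=2\lambda$ we have
\begin{equation}\label{eq:tw}
\tw(Y)+1\le\gamma\bigl(\rho+\sqrt{\rho\,\mu_\rho(Y)}\bigr).
\end{equation}
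Indeed, let $k=\lfloor\sqrt{\mu_\rho(Y)/\rho}\rfloor+1$. If $\tw(Y)\ge2\lambda\rho k$, then (F3) gives $k^2$ disjoint subgraphs of treewidth at least $2\rho$. Each must lose at least $\rho$ vertices, so $\mu_\rho(Y)\ge\rho k^2>\mu_\rho(Y)$, which is absurd.

Put $u_0=(150\gamma)^4$ and $\kappa=2u_0$.

\begin{definition}
A \emph{$\rho$-clump} is a connected set $P$ with $1\le\mu_\rho(P)\le\kappa\rho$ and $|\partial P|\le\kappa\rho$.
\end{definition}

In particular, a $\rho$-clump has treewidth at least $\rho$.

\begin{lemma}\label{lem:clump}
If $\mu_\rho(Y)>|\partial Y|$, then $Y$ includes a $\rho$-clump.
\end{lemma}
\begin{proof}
Let $g(x)=x+\rho^{1/4}x^{3/4}$. Choose a minimal $Y'\subseteq Y$ with $|\partial Y'|<g(\mu_\rho(Y'))$, and write $x=\mu_\rho(Y')=u\rho$. Then $x\ge1$.

Suppose that $u\ge u_0$. Then $|\partial Y'|<2x$, so $\mu_\rho(Y'\cup\partial Y')\le3x$. Apply (F1) to $G[Y'\cup\partial Y']$ and a set $X$ attaining $\mu_\rho(Y')$. By (\ref{eq:tw}), the separator has size $\sigma\le3\gamma\rho\sqrt u$. The sets $Y_j=Y'\cap V_j$ and the numbers $x_j=\mu_\rho(Y_j)$ satisfy
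\[
x_j\le\tfrac23x,\qquad x_1+x_2\ge x-\sigma,\qquad |\partial Y_1|+|\partial Y_2|\le|\partial Y'|+2\sigma .
\]
Since $(3/2)^{1/4}>1.1$ and $u^{1/4}\ge150\gamma$,
\begin{align*}
g(x_1)+g(x_2)&\ge(x-\sigma)(1+1.1u^{-1/4})\\
&\ge g(x)+0.1\rho u^{3/4}-3\sigma\ \ge\ g(x)+2\sigma .
\end{align*}
So $|\partial Y_j|<g(x_j)$ for some $j$. As $x_j<x$, this contradicts minimality.

Hence $x<u_0\rho$ and $|\partial Y'|<\kappa\rho$. A component of $G[Y']$ of treewidth at least $\rho$ is a $\rho$-clump. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $\fam$ be a maximal family of pairwise non-touching $\rho$-clumps in $Y$.
\begin{enumerate}[(a)]
\item If $X\subseteq Y$ includes no member of $\fam$, then $\mu_\rho(X)\le4\kappa\rho|\partial X|$.
\item There is a function $f_0$, depending only on $\cls$, such that if $Y$ is an $R$-clump with $R\ge f_0(\rho)$, then some $P\in\fam$ has $|\partial P\setminus Y|\le2d$.
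\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $X\subseteq Y$ touches $k$ members of $\fam$. Remove them and their boundaries from $X$, and call the rest $X'$. Then $\mu_\rho(X)\le\mu_\rho(X')+2\kappa\rho k$ and $|\partial X'|\le|\partial X|+\kappa\rho k$. By maximality $X'$ includes no $\rho$-clump, so $\mu_\rho(X')\le|\partial X'|$ by Lemma~\ref{lem:clump}. Thus
\begin{equation}\label{eq:count}
\mu_\rho(X)\le|\partial X|+3\kappa\rho k .
\end{equation}
In (a), every member touching $X$ contains a vertex of $\partial X$, so $k\le|\partial X|$.

In (b), fix $\rho$. By (\ref{eq:tw}), $\mu_\rho(Y)$ grows at least quadratically in $R$, whereas $|\partial Y|\le\kappa R$. So (\ref{eq:count}) with $X=Y$ gives $|\fam|>|\partial Y|$ for large $R$. Contract each member of $\fam$ to a vertex. By (F2), at most $2d|\fam|$ edges join these vertices to $\partial Y$. One of them is therefore incident with at most $2d$ such edges. \qed
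\end{proof}

The next lemma finds the set $A$.

\begin{lemma}\label{lem:apex}
For all $c,n\ge1$ and every function $f\ge f_0$ there is $\theta$ with the following property. If $\tw(G)\ge\theta$ and $N\subseteq V(G)$ has size at most $n$, then there are $\rho\ge1$, a set $A$ with $|A|\le2d$, and an $f(\rho)$-clump $Y$ disjoint from $A\cup N$ such that
\begin{enumerate}[(i)]
\item no path of length at most $c$ in $G-A$ joins $Y$ to $N$;
\item $A\subseteq\partial P$ for every $\rho$-clump $P\subseteq Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $R_{2d}=f_0$ and $R_{s-1}(\rho)=R_s^{\,c}(f(\rho))$ for $s=2d,\dots,0$, where $R_s^{\,c}$ is the $c$-fold iterate. Suppose that no suitable $\rho,A,Y$ exist. We prove the following by downward induction on $s$.
\begin{quote}
$(*_s)$ For all $\rho$, every $R_s(\rho)$-clump $Y_0$ disjoint from $N$ includes a $\rho$-clump $P$ with $|\partial P\setminus Y_0|\le s$.
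\end{quote}
For $s=2d$ this is Lemma~\ref{lem:count}(b). Assume $(*_s)$ with $s\ge0$, and let $Y_0$ be an $R_{s-1}(\rho)$-clump disjoint from $N$. Applying $(*_s)$ $c$ times gives clumps $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_c$ such that $Y_c$ is an $f(\rho)$-clump and $|\partial Y_j\setminus Y_{j-1}|\le s$ for $1\le j\le c$.

By Lemma~\ref{lem:count}(b), $Y_c$ includes a $\rho$-clump. Every $\rho$-clump $P\subseteq Y_c$ satisfies
\[
\partial P\setminus Y_0\subseteq\partial Y_j\setminus Y_{j-1}\qquad(1\le j\le c).
\]
If $(*_{s-1})$ fails for $Y_0$, the left side always has at least $s$ elements. Then all these sets are equal to one set $A$, which gives (ii) for $Y=Y_c$. In $G-A$, every neighbour of $Y_j$ lies in $Y_{j-1}$. So a path of length at most $c$ from $Y_c$ stays in $Y_0$, which gives (i). This contradicts our supposition and proves $(*_{s-1})$.

By $(*_{-1})$, no $R$-clump is disjoint from $N$, where $R=R_{-1}(1)$. Lemma~\ref{lem:clump} gives $\mu_R(V(G)\setminus N)\le n$, so $\tw(G)<R+2n$. Take $\theta=R+2n$. \qed
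\end{proof}

A \emph{$Z$-forest} is a finite forest containing the vertices of $Z$, exactly one in each component. We regard them as its roots. Let $J$ be a graph with $Z\subseteq V(J)$, and let $\fam$ be a family of vertex sets. A minor model of a $Z$-forest in $J$ is \emph{rooted} if $z\in B_z$ for all $z\in Z$. It is \emph{rich} if it is rooted and every branch set includes a member of $\fam$.

For disjoint sets $S,U$ with $\partial U\subseteq S$, an \emph{exit} of $(S,U)$ is a pair of disjoint sets $(S',U')$ with
\[
U'\subseteq U,\qquad S'\subseteq S\cup U,\qquad \partial U'\subseteq S',\qquad |S'|<|S| .
\]
Its \emph{width} is $\tw(U\setminus U')$.

\begin{lemma}\label{lem:grow}
For all $p,b\ge1$ there is $m$ with the following property. Let $J$ be a finite graph, let $\emptyset\ne Z\subseteq V(J)$, and let $\fam$ be a family of disjoint non-empty connected sets with boundaries of size at most $b$. Let $w\ge0$, and suppose that $\tw(X)\le w$ whenever $X\subseteq V(J)\setminus Z$ includes no member of $\fam$ and $|\partial X|\le2m$.

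If some $Z$-forest $F$ with at most $p$ vertices has no rich minor model, then $(Z,V(J)\setminus Z)$ has an exit of width at most $w+2m^2$.
\end{lemma}
\begin{proof}
Put $L=pb+1$ and $m=p(L+1)$. Form $F^+$ by attaching $L$ new leaves to every vertex of $F$. List its $m'\le m$ vertices with $Z$ first and parents before children, and let $F_j$ be the forest on the first $j$ of them.

A \emph{state of size $j$} is a pair of disjoint sets $(S,U)$ with $|S|=j$ and $\partial U\subseteq S$, together with a rooted minor model of $F_j$ in $J-U$ that has exactly one vertex of $S$ in each branch set. The pair $(Z,V(J)\setminus Z)$ is a state of size $|Z|$. Put $w_j=w+2m(m'-j+1)$. It suffices to show, by downward induction on $j$, that each state $(S,U)$ of size $j$ has an exit of width at most $w_j$.

\smallskip\noindent\emph{The case $j=m'$.}
Choose one vertex from each member of $\fam$ included in $U$, and let $I$ be the set of chosen vertices. Suppose that $J[S\cup U]$ has $j$ disjoint paths from $S$ to $I$. Each new leaf $y$ then has a path $\Pi_y$ from its branch set to its own member $P_y\subseteq U$ of $\fam$. Every path that meets $P_y$ passes through $\partial P_y$, so $P_y$ meets at most $b$ paths.

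For each vertex $x$ of $F$, independently choose one of its $L$ new leaves $y(x)$ uniformly at random. The expected number of ordered pairs $x\ne x'$ with $P_{y(x)}\cap\Pi_{y(x')}\ne\emptyset$ is at most $pLb/L^2<1$. For a choice with no such pair, the sets $B_x\cup B_{y(x)}\cup\Pi_{y(x)}\cup P_{y(x)}$ form a rich minor model of $F$. This is a contradiction.

So some $S'$ of size less than $j$ separates $S$ from $I$ in $J[S\cup U]$. Let $U'$ consist of the vertices of $U\setminus S'$ that cannot be reached from $S\setminus S'$ in $J[S\cup U]-S'$. Then $(S',U')$ is an exit. The set $U\setminus(U'\cup S')$ avoids $I$, and its boundary lies in $S\cup S'$. Its treewidth is thus at most $w$, and the exit has width at most $w+m$.

\smallskip\noindent\emph{The case $j<m'$.}
Consider the states $(S_1,U_1)$ of size $j$, with $U_1\subseteq U$ and $S_1\subseteq S\cup U$, such that
\begin{quote}
$(\dagger)$ $J[(S\cup U)\setminus U_1]$ has a tree decomposition of width at most $w_j$ with $S_1$ inside one bag.
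\end{quote}
The state $(S,U)$ is one of them. Choose one with $U_1$ minimal. Let $s\in S_1$ lie in the branch set of the parent of the $(j+1)$st vertex of $F^+$. If $s$ has no neighbour in $U_1$, then $(S_1\setminus\{s\},U_1)$ is the required exit.

Otherwise let $v$ be such a neighbour. With the new branch set $\{v\}$, the pair $(S_1\cup\{v\},U_1\setminus\{v\})$ is a state of size $j+1$. By induction it has an exit $(S_2,U_2)$ of width at most $w_{j+1}$. Let $K=J[(S_1\cup U_1)\setminus U_2]$. Adding $S_1\cup S_2\cup\{v\}$ to all bags of a decomposition of $J[U_1\setminus(U_2\cup\{v\})]$ gives a decomposition of $K$ of width at most $w_j$. Glue it along $S_1$ to the decomposition in $(\dagger)$. This shows that $(S_2,U_2)$ satisfies $(\dagger)$.

If $K$ had $j$ disjoint paths from $S_1$ to $S_2$, extending the branch sets of $(S_1,U_1)$ along them would make $(S_2,U_2)$ a state of size $j$. This would contradict the minimality of $U_1$. So some $S'\subseteq V(K)$ of size less than $j$ separates $S_1$ from $S_2$ in $K$. Let $U'$ consist of the vertices of $U_1\setminus S'$ that cannot be reached from $S_1\setminus S'$ in $J[S_1\cup U_1]-S'$. Since $\partial U_2\subseteq S_2$, we have $U_2\subseteq U'$. Hence $(S',U')$ is an exit of $(S,U)$ of width at most $\tw(U\setminus U_2)\le w_j$. \qed
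\end{proof}

Let $A,Z,D$ be disjoint sets of vertices of $G$. An \emph{extension} of $G-D$ is obtained by adding a $Z$-forest whose vertices outside $Z$ are new, and then adding any edges between new vertices and $A$.

\begin{lemma}[pruning lemma]\label{lem:prune}
For all $c,n\ge1$ there is $\theta$, depending only on $\cls,c,n$, with the following property. Let $\tw(G)\ge\theta$, let $N\subseteq V(G)$ have size at most $n$, and assign to each vertex $v$ a set $\out(v)$ of at most $n$ of its neighbours. Then there are disjoint sets $A,Z,D$ such that
\begin{enumerate}[(a)]
\item no path of length at most $c$ in $G-A$ joins $Z\cup D$ to $N$;
\item $\out(v)\cap D=\emptyset$ for all $v\notin Z\cup D$;
\item $\tw(D)\ge|A|+2$;
\item every extension of $G-D$ belongs to $\cls$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=h^2+2dh$ and $p=4q$. Below we require $R=f(\rho)$ to be large in terms of $\rho$, $n$ and $\cls$. This defines $f\ge f_0$. Take $\theta$ and then $\rho,A,Y$ from Lemma~\ref{lem:apex}. Let $\fam$ be a maximal family of pairwise non-touching $\rho$-clumps in $Y$, and take $m$ from Lemma~\ref{lem:grow} for $p$ and $b=\kappa\rho$. The constants in $O(\cdot)$ depend only on $\rho$, $n$ and $\cls$.

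\smallskip\noindent\emph{Constructing $Z$ and $D$.}
Start with $Z=Y\cap\bigcup_{v\in\partial Y}\out(v)$ and $D=Y\setminus Z$. Then $|Z|\le n\kappa R$. We maintain that $Z,D$ are disjoint subsets of $Y$ with $\partial D\cap Y\subseteq Z$.

Suppose that, for some non-empty $Z_0\subseteq Z$, a $Z_0$-forest with at most $p$ vertices has no rich minor model in $J=G[D\cup Z_0]$. Here we use the members of $\fam$ included in $D$. If $X\subseteq D$ has a boundary of size at most $2m$ in $J$, its boundary in $G$ has size at most $|\partial Y|+|Z|+2m=O(R)$. If moreover $X$ includes no member of $\fam$, then Lemma~\ref{lem:count}(a) and (\ref{eq:tw}) give $\tw(X)=O(\sqrt R)$. So Lemma~\ref{lem:grow} gives an exit $(S',U')$ of $(Z_0,D)$ in $J$. Its width is at most a number $w'=O(\sqrt R)$, which we take to be the same at every step and at least $2d+1$.

Replace $Z$ by $(Z\setminus Z_0)\cup S'$ and $D$ by $U'$, and repeat. Each step decreases $|Z|$, so the process stops after at most $n\kappa R$ steps.

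\smallskip\noindent\emph{Properties (a)--(c).}
Property (a) holds because $Z\cup D\subseteq Y$. If $v\notin Z\cup D$ has a neighbour in $D$, then $v\in\partial Y$. So $\out(v)$ avoids even the initial $D$, which proves (b).

Let $X^*$ be the union of all the sets $Z$ in the process. Then $|X^*|\le(p+1)n\kappa R$. Each component of $G[Y\setminus X^*]$ lies in the final $D$ or in the part of $D$ discarded at a single step. If the final $D$ had treewidth at most $w'$, we would get $\mu_{w'+1}(Y)\le|X^*|$. By (\ref{eq:tw}), this would give
\[
R\le\tw(Y)\le\gamma\bigl(w'+1+\sqrt{(w'+1)|X^*|}\bigr)=O(R^{3/4}),
\]
which is false for large $R$. Thus $\tw(D)\ge2d+2\ge|A|+2$.

\smallskip\noindent\emph{Property (d).}
Suppose that some extension has an excluded minor $H$, and choose one with as few new vertices as possible. In a minor model of $H$, select one vertex in each branch set and one edge for each edge of $H$. Call the selected vertices and the ends of the selected edges \emph{terminals}. There are at most $h$ terminals in each branch set. Reduce each branch set to a minimal tree containing its terminals. These trees have maximum degree at most $h$. Mark the terminals and all vertices adjacent to $A$ in one of the trees. At most $h^2+h|A|\le q$ vertices are marked.

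Let $v$ be an unmarked new vertex with at most one child in the added forest. Either $v$ lies in none of the trees, or its two tree edges lead to its parent and its child. In both cases we can delete its edges to $A$ and contract it into its parent. This gives a smaller extension with an $H$ minor, which is impossible.

So at most $q$ new vertices have at most one child, and there are at most $2q$ new vertices in all. Without its isolated roots, the added forest is a $Z_0$-forest with at most $p$ vertices, for some $Z_0\subseteq Z$. Here $Z_0\ne\emptyset$, since $G-D\in\cls$. As the process has stopped, this forest has a rich minor model in $G[D\cup Z_0]$. By Lemma~\ref{lem:apex}(ii), each of its branch sets is adjacent to every vertex of $A$. Contracting the branch sets shows that the extension is a minor of $G$. Hence so is $H$, a contradiction. \qed
\end{proof}

All bounds above come from explicit inequalities. For fixed $\cls$, the number $\theta$ is therefore computable from $c$ and $n$.

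\subsection{Termination}\label{sec:term}

We first show that narrow models exist, and then that a branch following such a model becomes blocked.

\begin{theorem}[bounded treewidth]\label{thm:tw}
For every minor-closed class $\cls$ there is a computable function $\theta$ such that, if $\varphi$ is satisfiable in $\cls$, it is satisfiable on a possibly infinite member of $\cls$ of treewidth less than $\theta(n)$.
\end{theorem}
\begin{proof}
Take a Hintikka graph in $\cls$ with an anchor set $N$, and choose witnesses for all its vertices.

If $\cls$ is the class of all graphs, start from $N$. Repeatedly give each vertex a fresh copy of each of its witnesses outside $N$, and an edge to each of its witnesses in $N$. The result is a Hintikka graph that becomes a forest when $N$ is deleted. So $\theta(n)=n+2$ suffices. Now let $\cls$ be proper, put $c=2^n$, and take $\theta$ from the pruning lemma.

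An \emph{$r$-approximation} is a finite decorated graph in $\cls$ satisfying (H0)--(H4), with an anchor set $N$ and a function $\rk$ from its vertices to $\{0,\dots,r\}$. We require that $\rk=r$ on $N$, and that each $v$ of positive rank has all its witnesses among vertices of rank at least $\rk(v)-1$. Let $\out(v)$ be a set of at most $n$ such witnesses, one for each diamond carried by $v$. Put $\out(v)=\emptyset$ if $\rk(v)=0$. Following the chosen witnesses from $N$ for $r$ steps shows that $r$-approximations exist.

Let $\phi(G)$ be the least size of a vertex set meeting all cycles of $G$. Choose an $r$-approximation $(G,T)$ with $\phi(G)$ least. We claim that $\tw(G)<\theta$. Otherwise take $A,Z,D$ from the pruning lemma. By (a), $Z\cup D$ avoids $N$. Delete $D$. By (b), only vertices of $Z$ lose members of their sets $\out$. We repair each $z\in Z$ separately.

Run a breadth-first search from $z$ along the sets $\out$ in the original graph $G-A$. Retain and expand only the first vertex found with each decoration, and call it the \emph{representative} of that decoration. There are at most $c$ representatives, so their depths are less than $c$. Let $u$ be a representative of depth $l$, and let $v\in\out(u)\setminus A$. Then:
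\begin{itemize}
\item $\rk(u)\ge\rk(z)-l$;
\item the representative of $T(v)$ has depth at most $l+1$;
\item $v\notin N$ by (a), so $v$ carries no nominal.
\end{itemize}

Grow a tree with root $z$. A node at level $l$ will have rank $\rk(z)-l$ and will copy the decoration of a representative $u$ of depth at most $l$. The root copies itself. If $l<\rk(z)$, then $\rk(u)>0$, and we treat each $v\in\out(u)$ as follows. If $v\in A$, join the node to $v$; note that $\rk(v)\ge\rk(z)-l-1$. If $v\notin A$, give the node a new child that copies the representative of $T(v)$.

The edges from $z$ to $A$ used here were already present. So, after all repairs, we have an extension $G'$ of $G-D$, and $G'\in\cls$ by (d). Each new edge joins the same two decorations as some old edge, and no new vertex carries a nominal. Thus $G'$ is an $r$-approximation with anchor set $N$.

Let $X$ attain $\phi(G)$. Forests have treewidth at most one, so (c) gives $|X\cap D|\ge|A|+1$. The set $(X\setminus D)\cup A$ meets every cycle of $G'$. Hence $\phi(G')<\phi(G)$, a contradiction. This proves the claim.

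For $l\le r$, restrict the chosen $r$-approximation to the walks of length at most $l$ that start in $N$ and follow the sets $\out$. Record the decorations, $N$, and the sets $\out$ used. For each $l$ there are only finitely many such restrictions up to isomorphism, and each determines those for smaller $l$. By K\"onig's lemma there is an increasing chain of restrictions, one for each $l$. Its union is a Hintikka graph in $\cls$ of treewidth less than $\theta$. Apply Lemma~\ref{lem:hin}. \qed
\end{proof}

\begin{lemma}\label{lem:guide}
Let $(G,T)$ be a Hintikka graph in $\cls$. Every tableau for $\varphi$ has a branch that is open at every stage and whose graph at every stage is isomorphic to a subgraph of $G$.
\end{lemma}
\begin{proof}
We maintain an injective map $\iota$ from labels to vertices that preserves edges and satisfies $T^\Theta(i)\subseteq T(\iota(i))$. Initially, $\iota(i_0)$ carries $\varphi$. At $[\neg\land]$, choose the alternative given by (H2). At $[\dia]$ or $[\E]$, take a vertex given by (H5) or (H4). Choose its label if it has one, and the new label otherwise. The other rules preserve the conditions on $\iota$ by (H2), (H3) and symmetry. These conditions prevent closure. \qed
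\end{proof}

\begin{lemma}\label{lem:block}
Let $\Theta$ be an infinite branch built as in Definition~\ref{def:tab}, ignoring the stopping condition. If $G^\Theta$ has finite treewidth, then all sufficiently late stages of $\Theta$ are blocked.
\end{lemma}
\begin{proof}
Write $(G,T)$ for the Hintikka graph of $\Theta$. Let $N$ be an anchor set, let $\tw(G)<t$, and put $\beta=\max(|N|,3t+3)$. We define sets $P_\sigma$ with $|\partial P_\sigma|\le\beta$ for all binary strings $\sigma$, starting with $V(G)\setminus N$ for the empty string.

Given $P_\sigma$, take a partition $(V_1,S,V_2)$ of $V(G)$ as in (F1), with $|S|\le t$ and $X=\partial P_\sigma$. It exists for every finite subgraph containing $X$, and hence for $G$ by K\"onig's lemma. The two children of $P_\sigma$ are $P_\sigma\cap V_1$ and $P_\sigma\cap V_2$, with the oldest label of $P_\sigma$ removed if there is one. Their boundaries have size at most $\frac23\beta+t+1\le\beta$.

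The sets at each level are pairwise non-touching, and their union has finite complement. Each label belongs to sets at only finitely many levels.

Call two of these sets \emph{twins} if some bijection between their boundaries preserves decorations, folios and, for each boundary vertex, the set of formulas carried by its neighbours inside the set. There are finitely many twin classes. Choose one set $Q$ from each class. For each $x\in\partial Q$ and each formula carried by a neighbour of $x$ in $Q$, choose such a neighbour.

Take a level that is at least as deep as every chosen $Q$ and whose sets avoid all chosen neighbours. Let $P_1,\dots,P_m$ be its sets, and let $Q_s$ be the chosen twin of $P_s$. The complement $O$ of their union is finite and includes $N$. It also includes each $\partial Q_s$, because $\partial Q_s$ avoids all sets at the level of $Q_s$. Hence (B1)--(B4) hold in $(G,T)$.

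Now intersect all these sets with the labels present at a finite stage. From some stage on, the decorated graph on $O$ and all the boundaries have their final values, and the finitely many required witnesses and chosen neighbours have appeared with their decorations. The folios also reach their final values, since each of their finitely many members has a finite minor model. Every later stage is blocked. \qed
\end{proof}

\begin{theorem}[termination]\label{thm:term}
For every minor-closed class $\cls$, every tableau in $\TAB$ is finite.
\end{theorem}
\begin{proof}
Suppose that the construction never stops. The tableau is finitely branching, so it has an infinite branch. This branch gives a Hintikka graph in $\cls$. By Lemma~\ref{lem:hin} and Theorem~\ref{thm:tw}, there is also a Hintikka graph in $\cls$ of finite treewidth. Take the corresponding branch from Lemma~\ref{lem:guide}. It is never closed or blocked, so it is extended in every round. It is thus an infinite branch of finite treewidth, and Lemma~\ref{lem:block} gives a contradiction. \qed
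\end{proof}

\subsection{Completeness}\label{sec:comp}

To obtain a model from a blocked branch, we replace each $P_s$ by a copy of $Q_s$, and repeat this inside the copies.

\begin{lemma}[model existence lemma]\label{lem:model}
If a branch $\Theta$ of a tableau for $\varphi$ is blocked, then $\varphi$ is satisfiable in $\cls$.
\end{lemma}
\begin{proof}
Use the notation of Definition~\ref{def:block}. We construct finite decorated graphs $G_0,G_1,\dots$ in $\cls$. Each consists of \emph{permanent} vertices and pairwise non-touching \emph{pending} copies of the sets $P_s$. The rooted decorated graph of a pending copy of $P_s$ is isomorphic to $J_{P_s}$.

Let $G_0=G^\Theta$, with $O$ permanent. To obtain $G_{l+1}$, replace each pending copy of $P_s$ in $G_l$ by $J_{Q_s}$, matching the roots by $f_s$. The decorations agree on the roots by (B3). Declare the copied vertices of $Q_s\cap O$ permanent. By (B2), the other copied vertices form whole copies of sets $P_t$, which become pending. By (B3) and Lemma~\ref{lem:folio}, applied to one replacement at a time, $G_{l+1}\in\cls$.

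Let $G_\omega$ consist of all permanent vertices and the edges between them. Each of its finite subgraphs lies in some $G_l$, so $G_\omega\in\cls$. It includes the original $O$. Every vertex copies a label in $O$, and every edge joins the same two decorations as an edge within $O$, because $\partial Q_s\subseteq O$. No additional vertex carries a nominal. Thus (B1) gives (H0)--(H4).

For (H5), let a permanent vertex $v$ carry $\dia\psi$. In the graph $G_l$ where it first appears, it has the same neighbourhood decorations as the label it copies. By (B1), it has a neighbour there that carries $\psi$. If this neighbour is not permanent, it lies in a pending copy with $v$ on its boundary. Then (B4) gives $v$ a permanent neighbour carrying $\psi$ in $G_{l+1}$. So $G_\omega$ is a Hintikka graph, and Lemma~\ref{lem:hin} applies. \qed
\end{proof}

\begin{theorem}[soundness and completeness]\label{thm:comp}
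Let $\cls$ be a minor-closed class. A tableau for $\varphi$ in $\TAB$ is closed if and only if $\varphi$ is not satisfiable in $\cls$. Hence a formula is provable in $\TAB$ if and only if it is valid on all graphs in $\cls$, finite or infinite.
\end{theorem}
\begin{proof}
If $\varphi$ is satisfiable, Lemmas~\ref{lem:hin} and~\ref{lem:guide} give an open branch. Conversely, the construction stops by Theorem~\ref{thm:term}. If the tableau is not closed, it has a blocked branch, and Lemma~\ref{lem:model} applies. \qed
\end{proof}

\begin{corollary}\label{cor:dec}
There is an algorithm that, given a finite list of finite graphs and a formula, decides whether the formula is valid on all graphs, finite or infinite, that have no minor in the list.
\end{corollary}
\begin{proof}
The rules and the tests for closure and blocking are effective in the list. They do not use the bound $\theta$. Apply Theorems~\ref{thm:term} and~\ref{thm:comp}. If the list excludes the one-vertex graph, every formula is valid. \qed
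\end{proof}

\begin{remark}
Definition~\ref{def:tab} stops the whole tableau when one branch is blocked. For fixed $\cls$, the branches can instead be developed independently. Declare a branch closed also when its graph has treewidth at least $\theta(n)$, and stop each branch when it is closed or blocked. Every branch is then finite by Lemma~\ref{lem:block}. Soundness follows from Theorem~\ref{thm:tw} and Lemma~\ref{lem:guide}, and completeness from Lemma~\ref{lem:model}.
\end{remark}

Finally, a standard tiling reduction shows that closure under subgraphs would not suffice.

\begin{proposition}\label{prop:sub}
Let $\mathcal D$ be the class of graphs in which every ball of radius two has at most $13$ vertices. Then $\mathcal D$ is defined by finitely many forbidden subgraphs, and satisfiability in $\mathcal D$ for our language with $\E$ is undecidable.
\end{proposition}
\begin{proof}
The forbidden subgraphs are the trees with $14$ vertices and radius at most two. Given a finite set of Wang tiles, write a formula stating the following at every vertex. The vertex has exactly one tile and one colour $x\in\mathbb Z_5^2$. It has neighbours of the four colours $x\pm(1,0)$ and $x\pm(0,1)$. Every neighbour of colour $x+(1,0)$ has a horizontally matching tile, and every neighbour of colour $x+(0,1)$ has a vertically matching tile.

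A tiling of the plane gives a model on the infinite grid, which lies in $\mathcal D$. Conversely, take a model in $\mathcal D$. The ball of radius two around a vertex of colour $x$ contains the $13$ distinct colours $x+(s,t)$ with $|s|+|t|\le2$, so it contains each exactly once. The steps to the right and upwards are therefore functions, and they commute. This gives a tiling of the quadrant, and by compactness a tiling of the plane. The existence of such a tiling is undecidable \cite{Ber}. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

Every minor-closed class of undirected graphs, with its infinite members included, has a sound, complete and terminating tableau calculus for hybrid logic with the global modality. Termination rests on the existence of models of bounded treewidth inside the given class.

The bound $\theta$ comes from repeated iteration in Lemma~\ref{lem:apex} and is very large. We leave open whether an exponential bound suffices for each fixed class, and what the exact complexity of validity is.

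Another direction is to enrich the language. The proof of Theorem~\ref{thm:tw} may give the vertices of $A$ many new neighbours, so graded modalities need an additional argument. For the reachability modalities discussed in \cite{NT,TS}, one would also have to prevent an eventuality from being postponed forever in the added trees.

\end{document}
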